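\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\E{\mathbb{E}}
\def\W{\mathcal{W}}
\def\cL{\mathcal{L}}
\def\KL{\mathrm{KL}}
\def\Var{\operatorname{Var}}

\title{Near-Optimal Estimation of Substitution Rates \\ from Reads of Arbitrary Genomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the estimation of the substitution rate between two genomes of length $G$ from unassembled noisy reads. The existing guarantee requires a biased nucleotide composition. We give a polynomial-time estimator whose guarantee holds for every genome, once the reads have logarithmic length. It uses neither $G$ nor the sequencing error rate. For fixed mutation and error rates, lower bounds show that its error is minimax optimal up to a constant at coverage $\log G$ or more, and up to a factor $O(\sqrt{\log G})$ at lower coverage. The number of reads it needs has the optimal order. The guarantee extends to reads with insertions and deletions.
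\end{abstract}

\section{Introduction}
The substitution rate between two genomes is a basic measure of their evolutionary distance. Often the genomes have not been assembled, and the rate must be inferred from reads whose locations are unknown. Repeats make this difficult, since two similar reads need not come from the same location. We work in the model of Rathore and Kashyap \cite{RK}. An arbitrary string $x$ of length $G$ undergoes i.i.d.\ substitutions at rate $p$, and we observe $N$ reads of length $L$ from each of the two strings, with sequencing error rate $s$.

When the strings themselves are available, $p$ can be estimated from their shared $k$-mers \cite{Mash}, and this approach is analyzed in \cite{Blanca} in the absence of spurious matches. Repeats are treated in \cite{Wu}, which bounds the bias of an estimator, and in \cite{Gift}, which evaluates three further estimators empirically. Hera et al.\ \cite{Hera} use nucleotide counts in a model with insertions and deletions. For reads, Skmer \cite{Skmer} corrects the Jaccard index for coverage and sequencing error. The only finite-sample guarantee for reads that we know of is \cite[Theorem~1]{RK}. It concerns an estimator based on $1$-mers, and bounds its error, with probability $1-O(e^{-u})$, by a quantity of order
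\begin{equation}\label{eq:old}
\frac{\sqrt{u/G}+\sqrt{u/N}}{|f_{\mathrm A}/G-1/4|},
\end{equation}
where $f_{\mathrm A}$ counts the $\mathrm A$'s in $x$. This is vacuous for balanced genomes and does not improve with $L$. The authors leave open both a guarantee for large $k$ and the design of an estimator that works across sequence types.

We give a large-$k$ estimator that works for every $x$. For coverage at least one and $L\ge C\log(NL)$, its error at constant confidence is of order
$$
\sqrt{\frac pG}+\frac1G+\sqrt{\frac{(p+s)\log(NL)}{NL}}+\frac{\log(NL)}{L\sqrt N}.
$$
Thus the denominator of \eqref{eq:old} disappears, and both terms of its numerator improve. The estimator continues to work down to order $\sqrt{G/L}$ reads. We also prove lower bounds for all estimators.

Section~\ref{sec:prelims} fixes the model and notation, and Section~\ref{sec:est} defines the estimator. Section~\ref{sec:analysis} proves the guarantee and extends it to insertion and deletion errors. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:conc} lists what remains open.

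\section{Notation and Preliminaries}\label{sec:prelims}
Let $\Sigma=\{\mathrm{A,C,G,T}\}$. We write $d$ for Hamming distance and $d(v,\W)=\min_{w\in\W}d(v,w)$. Logarithms are natural. Substitution at rate $p$ changes each letter independently with probability $p$, to one of the other three letters chosen uniformly.

It is convenient to use the Jukes--Cantor time scale. For a string $v$, let $v^t$ be obtained by replacing each letter independently, with probability $1-e^{-t}$, by a uniform letter of $\Sigma$. This is substitution at rate $r(t)=\frac34(1-e^{-t})$, and times add under composition. For $v,w\in\Sigma^k$, the variable $d(v^t,w)$ is a sum of independent indicators, with
\begin{equation}\label{eq:mean}
\E\, d(v^t,w)=e^{-t}d(v,w)+k\,r(t).
\end{equation}
Put $P_t\phi(v)=\E\,\phi(v^t)$. Then $\frac{d}{dt}P_t\phi=P_t\cL\phi$, where
$$
\cL\phi(v)=\sum_{i=1}^k\Big(\frac14\sum_{\alpha\in\Sigma}\phi(v_{i\to\alpha})-\phi(v)\Big)
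$$
and $v_{i\to\alpha}$ is $v$ with its $i$-th letter set to $\alpha$.

\subsection{Problem Statement}
A circular string $x\in\Sigma^G$ is fixed and unknown, and $y$ is obtained from it by substitution at rate $p$. A read is a substring of length $L\le G$ with a uniform starting position, subjected to substitution at rate $s$. We are given $N$ independent reads of each string and must estimate $p$. The coverage is $c=NL/G$, and we put $\kappa=\min\{1,c\}$.

We fix any $p_0<3/4$ and assume $p,s\le p_0$. Write
$$
p=r(a),\quad s=r(b),\quad p_0=r(T),\quad \gamma=e^{-3T}/4,
$$
so that $r(3T)=\frac34-3\gamma$. For a failure probability $\delta\in(0,1)$, put
$$
u=\log(100/\delta),\qquad \Lambda=u+\log(NL).
$$

\subsection{Concentration Inequalities}
\subsubsection{Chernoff--Bernstein bounds \cite{BLM}}
Let $S$ be a sum of independent $[0,1]$-valued variables, and let $\mu,z\ge0$. Then
\begin{align}
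\Pr(S>\mu+\sqrt{2\mu z}+z)&\le e^{-z}&&\text{if }\E S\le\mu,\label{eq:up}\\
\Pr(S<\mu-\sqrt{2\mu z})&\le e^{-z}&&\text{if }\E S\ge\mu.\label{eq:down}
\end{align}

\subsubsection{Freedman's inequality \cite{Freedman}}
Let $S$ be a sum of martingale differences that are bounded by $\beta$ in absolute value and whose conditional variances sum to at most $V$. Then
\begin{equation}\label{eq:freedman}
\Pr(|S|>\sqrt{2Vz}+\beta z)\le2e^{-z}.
\end{equation}

\section{An estimator from noisy sequencing reads}\label{sec:est}
Mutation commutes with sequencing noise. Hence a read of $y$ has the same marginal law as a read of $x$ that has been given extra noise for time $a$. We therefore add noise to reads of $x$ until they score the same as reads of $y$. Calibration by simulated noise is a familiar idea \cite{McFadden,SIMEX}. What is needed here is a score that decreases quickly under noise for every $x$. We use a soft minimum of the distances to a list of observed $k$-mers.

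Let $k=\lfloor L/4\rfloor$, $n=\lfloor N/2\rfloor$ and $\ell=K\Lambda$, where $K\ge40$ is a constant depending only on $p_0$.
\begin{enumerate}
\item Call the first $n$ reads of $x$ \emph{reference reads}, and let $\W$ list all their $k$-mers, with multiplicity. Let $U_1,\dots,U_n$ be the length-$k$ prefixes of $n$ other reads of $x$, and $V_1,\dots,V_n$ those of $n$ reads of $y$.
\item Put $D=\min_i d(V_i,\W)$, $m=\lceil\sqrt{D/\ell}\,\rceil+10$ and $\tau=\ell m^2$. Define the score
\begin{equation}\label{eq:g}
g(v)=\log\Big(1+\sum_{w\in\W}e^{\gamma(\tau-d(v,w))}\Big).
\end{equation}
\item Put $H_x(t)=\frac1n\sum_iP_tg(U_i)$ and $H_y=\frac1n\sum_ig(V_i)$. Output
\begin{equation}\label{eq:phat}
\widehat p=r(\widehat t\,),\quad \widehat t=\min\{t\in[0,T]:H_x(t)\le H_y\},
\end{equation}
with $\widehat t=T$ if the set is empty.
\end{enumerate}
The estimator uses only the reads, $p_0$ and $\delta$.

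\section{Performance Analysis}\label{sec:analysis}
\subsection{A concentration bound for the estimator in \eqref{eq:phat}}

\begin{theorem}\label{thm:main}
There are constants $K,C$, depending only on $p_0$, with the following property. Suppose that $L\ge C\Lambda$ and $N\kappa\ge Cu$. Then for every $x$ and all $p,s\le p_0$, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
|\widehat p-p|\le C\Bigg(\sqrt{\frac{pu}G}+\frac uG+\sqrt{\Big(p+s+\frac\Lambda L\Big)\frac{\Lambda u}{NL\kappa}}\Bigg).
\end{equation}
\end{theorem}

We choose $K$ large, and then $C$ large in terms of $K$. Define
$$
M=k\,r(a+2b),\qquad\sigma=\sqrt{M\ell}+\ell .
$$
Here $M$ is the expected distance between two $k$-mers read at the same location of $x$ and $y$. We have $k\max\{p,s\}\le M\le k(p+2s)$ and $M\le(\frac34-3\gamma)k$. The hypotheses give
\begin{equation}\label{eq:sizes}
196\sigma\le\gamma k,\quad \ell\le\gamma^2k,\quad |\W|\le e^{\ell/4},\quad G\le e^{2\Lambda},
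\end{equation}
the last because $N^2L/G\ge1$.

We need two lemmas. The first shows that noise decreases the score at every point, up to a negligible term, whatever the repeat structure of $\W$.

\begin{lemma}\label{lem:drift}
If $\tau\le(\frac34-2\gamma)k$, then for every $v\in\Sigma^k$,
$$
\cL g(v)\le-\frac{\gamma^2k}4\big(1-e^{-g(v)}\big)+k|\W|e^{-\gamma^2k}.
$$
\end{lemma}
\begin{proof}
Put $\pi_w=e^{\gamma(\tau-d(v,w))-g(v)}$, so that $\sum_w\pi_w=1-e^{-g(v)}$. Replace $v_i$ by a uniform letter. On average, this multiplies the term of $w$ in \eqref{eq:g} by $1-\frac34(1-e^{-\gamma})$ if $v_i=w_i$, and by $1+\frac14(e^\gamma-1)$ otherwise. Applying $\log z\le z-1$ to $z=e^{g(v_{i\to\alpha})-g(v)}$ and summing over $i$ gives
$$
\cL g(v)\le-(1-e^{-\gamma})\sum_w\pi_w\Big[\frac{3k}4-\frac{3+e^\gamma}4\,d(v,w)\Big].
$$
If $d(v,w)\le(\frac34-\gamma)k$, the bracket is at least $\gamma k/2$, since $e^\gamma\le1+2\gamma$. For every other $w$ it is at least $\gamma k/2-k$, and $\pi_w\le e^{-\gamma^2k}$. Finally, $\gamma/2\le1-e^{-\gamma}\le1$.
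\end{proof}

The \emph{template} of a read of either string is the noiseless $k$-mer of $x$ at the read's starting position. Let $X$ be the template of a fresh read.

\begin{lemma}\label{lem:ref}
With probability at least $1-3e^{-u}$, the reference reads are such that
\begin{align}
\Pr\nolimits_X\big(d(X,\W)<ks-2\sigma\big)&\le e^{-10\Lambda},\label{eq:R1}\\
\Pr\nolimits_X\big(d(X,\W)\le ks+2\sigma\big)&\ge\kappa/150.\label{eq:R2}
\end{align}
\end{lemma}
\begin{proof}
Given the read positions, each $w\in\W$ has expected distance at least $ks$ from each $k$-mer of $x$. Equality holds for the $k$-mer from which $w$ was read. By \eqref{eq:up} and \eqref{eq:down}, all these distances are at least $ks-2\sigma$, and each $w$ is within $ks+2\sigma$ of its own $k$-mer, except with probability $|\W|(G+1)e^{-\ell}\le e^{-u}$. In that case the probability in \eqref{eq:R1} is zero.

For \eqref{eq:R2}, call a position \emph{covered} if the $k$-mer starting there lies inside a reference read. Each read covers a uniformly placed arc of $L'\ge L/2$ positions. Expose the reads in order. While at most half of the circle is covered, the next read covers at least $L'/2$ new positions in expectation. It therefore covers at least $L'/4$ with probability at least $1/3$. Call a read successful if it does so, or if more than half of the circle was already covered. The number of successes dominates a $\mathrm{Bin}(n,1/3)$ variable, so it is at least $n/6$ except with probability $e^{-n/24}\le e^{-u}$. Then at least $\min\{G/2,nL/48\}\ge\kappa G/144$ positions are covered.
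\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on reference reads satisfying \eqref{eq:R1} and \eqref{eq:R2}. Put $Z_t=X^{b+t}$. The $U_i$ are independent copies of $Z_0$. The $V_i$ are i.i.d.\ given $y$. Their templates $X_i$ are independent copies of $X$, and given the templates, $V_i$ has the law of $X_i^{a+b}$. In particular, each $V_i$ has the law of $Z_a$. Constants in $O(\cdot)$ below depend on $p_0$ but not on $K$.

\emph{Step 1: the threshold.}
Let $I=\{t\ge0:|t-a|\le\sigma/k\}$. If $t\in I$ and $d(X,w)\ge ks-2\sigma$, then \eqref{eq:mean} gives
$$
\E[d(Z_t,w)\mid X]\ge k\,r(2b+t)-2\sigma\ge M-3\sigma.
$$
By \eqref{eq:down} and \eqref{eq:R1}, for $t\in I$,
\begin{equation}\label{eq:far}
\Pr\big(d(Z_t,\W)<M-5\sigma\big)\le e^{-10\Lambda}+|\W|e^{-\ell}\le e^{-9\Lambda}.
\end{equation}
If $d(X,w)\le ks+2\sigma$, then $\E[d(Z_a,w)\mid X]\le M+2\sigma$. Since $\sqrt{2(M+2\sigma)\ell}+\ell\le4\sigma$, on the event in \eqref{eq:R2} we have
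\begin{equation}\label{eq:near}
\Pr\big(d(Z_a,\W)>M+6\sigma\mid X\big)\le e^{-\ell}.
\end{equation}
Some $X_i$ lies in that event, except with probability $e^{-n\kappa/150}\le e^{-u}$. Apply \eqref{eq:near} to the first such $i$, and \eqref{eq:far} to all $i$. Except with probability $3e^{-u}$, we get
\begin{equation}\label{eq:D}
M-5\sigma\le D\le M+6\sigma.
\end{equation}

Write $M=\ell\mu^2$, so that $\sigma=\ell(\mu+1)$. Then \eqref{eq:D} implies $\mu-6\le\sqrt{D/\ell}\le\mu+3$, and so $m\in[\mu+4,\mu+14]$. This deterministic interval contains at most $11$ integers, and each of them gives
$$
M+8\sigma\le\tau\le M+196\sigma\le(\tfrac34-2\gamma)k.
$$
We fix one of these integers in place of $m$, so that $g$ is a fixed function, and take a union bound at the end.

\emph{Step 2: the expected score.}
Let $\Psi(t)=\E\,g(Z_t)$ and $\psi=\Psi(a)$. If $d(v,\W)\le M+6\sigma$, then $g(v)\ge2\gamma\sigma$. So \eqref{eq:R2} and \eqref{eq:near} give
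\begin{equation}\label{eq:psi}
\psi\ge\gamma\kappa\sigma/150.
\end{equation}
Put $\bar g=\min\{g,100\sigma\}$ and $\eta=e^{-8\Lambda}$. If $d(v,\W)\ge M-5\sigma$, then $g(v)\le\ell+201\gamma\sigma\le100\sigma$. Also $g\le\ell+\gamma\tau\le k$ everywhere. Hence \eqref{eq:far} gives
\begin{equation}\label{eq:trunc}
0\le\E\,(g-\bar g)(Z_t)\le\eta\qquad(t\in I).
\end{equation}
We have $1-e^{-g}\ge g/(1+g)\ge\bar g/(200\sigma)$. Lemma~\ref{lem:drift} and \eqref{eq:sizes} therefore give
\begin{equation}\label{eq:drift}
\cL g\le-\lambda\bar g+\eta,\qquad\lambda=\frac{\gamma^2k}{800\sigma}.
\end{equation}
Thus $\Psi'\le-\lambda\Psi+(\lambda+1)\eta$ on $I$. Let $0<\varepsilon\le\sigma/k$, so that $\varepsilon\le 1$ and $\lambda\varepsilon\le1$. Integrating $(e^{\lambda t}\Psi)'$ yields
\begin{equation}\label{eq:gap}
\begin{aligned}
\Psi(a+\varepsilon)&\le(1-\lambda\varepsilon/2)\psi+2\eta,\\
\Psi(a-\varepsilon)&\ge(1+\lambda\varepsilon)\psi-6\eta.
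\end{aligned}
\end{equation}
Here and below, statements about $a-\varepsilon$ are made only when $a\ge\varepsilon$.

\emph{Step 3: fluctuations.}
Define
$$
\rho=\sqrt{\frac u{N\kappa}}+\frac L{\kappa\sigma}\Big(\sqrt{\frac{pu}G}+\frac uG\Big).
$$
We have $\kappa G\ge\kappa^2G=\min\{G,NL\kappa\}\ge L$. Also $\sigma\ge\max\{\sqrt{kp\ell},\ell\}$ and $L\le5k$. Hence
\begin{equation}\label{eq:rho}
\rho\le C^{-1/2}+\sqrt{5u/\ell}+u/\ell\le C^{-1/2}+4K^{-1/2}.
\end{equation}
For large $K$ and $C$, \eqref{eq:psi} gives
\begin{equation}\label{eq:small}
\frac{\sigma u}n=O(\rho^2\psi),\qquad(e^u+T)\eta\le\frac1N\le\rho\psi.
\end{equation}

Consider first $H_y$, and let $\Phi(y)=\E[\bar g(V_1)\mid y]$. The function $\bar g$ is $1$-Lipschitz for $d$, and a read contains a given position with probability $L/G$. So changing one letter of $y$ changes $\Phi$ by at most $L/G$. Reveal the letters of $y$ one at a time. The resulting martingale differences of $\Phi$ are bounded by $L/G$. Their conditional variances are at most $p(L/G)^2$, because $y_j=x_j$ with probability $1-p$. By \eqref{eq:freedman}, \eqref{eq:psi} and \eqref{eq:trunc}, except with probability $2e^{-u}$,
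$$
|\Phi(y)-\psi|\le L\big(\sqrt{2pu/G}+u/G\big)+\eta=O(\rho\psi).
$$
Given such a $y$, apply \eqref{eq:up} and \eqref{eq:down} to the variables $\bar g(V_i)/(100\sigma)$. Except with probability $2e^{-u}$, the average of the $\bar g(V_i)$ differs from $\Phi(y)$ by $O(\sqrt{\psi\sigma u/n}+\sigma u/n)$, which is $O(\rho\psi)$ by \eqref{eq:small}. When \eqref{eq:D} holds, $g(V_i)=\bar g(V_i)$ for all $i$, and so
\begin{equation}\label{eq:Hy}
|H_y-\psi|=O(\rho\psi).
\end{equation}

Next, $H_x(t)$ is the average of the i.i.d.\ variables $P_t\bar g(U_i)\in[0,100\sigma]$ plus a nonnegative remainder. For $t\in I$ the remainder has mean at most $\eta$. At $t=a+\varepsilon$ it is thus at most $e^u\eta$, except with probability $e^{-u}$. Apply \eqref{eq:up} at $a+\varepsilon$ and \eqref{eq:down} at $a-\varepsilon$, using \eqref{eq:trunc} and \eqref{eq:gap} to bound the means. Except with probability $3e^{-u}$ in all,
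\begin{equation}\label{eq:Hx}
\begin{aligned}
H_x(a+\varepsilon)&\le(1-\lambda\varepsilon/2)\psi+O(\rho\psi),\\
H_x(a-\varepsilon)&\ge(1+\lambda\varepsilon)\psi-O(\rho\psi).
\end{aligned}
\end{equation}

\emph{Step 4: conclusion.}
Take $\varepsilon=C_1\rho\sigma/k$, so that $\lambda\varepsilon=C_1\gamma^2\rho/800$. Choose $C_1\ge1$, depending only on $p_0$, so that \eqref{eq:Hy} and \eqref{eq:Hx} imply
$$
H_x(a+\varepsilon)+3\rho\psi\le H_y\le H_x(a-\varepsilon)-3\rho\psi.
$$
By \eqref{eq:rho}, large $K$ and $C$ ensure $\varepsilon\le\sigma/k$, as required. By \eqref{eq:drift}, $H_x'(t)\le\eta$ for all $t\ge0$. With \eqref{eq:small}, this shows that for $t\in[0,T]$,
\begin{equation}\label{eq:margin}
\begin{aligned}
H_x(t)&\ge H_y+2/N&&\text{if }t\le a-\varepsilon,\\
H_x(t)&\le H_y-2/N&&\text{if }t\ge a+\varepsilon.
\end{aligned}
\end{equation}
Hence $|\widehat p-p|\le|\widehat t-a|\le\varepsilon$. The total failure probability is at most $(3+3+11\cdot7)e^{-u}<\delta$. Finally,
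$$
\varepsilon\le C_1\frac\sigma k\sqrt{\frac u{N\kappa}}+\frac{5C_1}\kappa\Big(\sqrt{\frac{pu}G}+\frac uG\Big).
$$
Since $\sigma^2\le2k(p+2s)\ell+2\ell^2$, the first term is at most a constant times the last term of \eqref{eq:main}. If $\kappa=1$, the other two terms appear in \eqref{eq:main}. If $\kappa<1$, they are multiples of $\sqrt{pu/(NL\kappa)}$ and $u/(NL)$, and the last term of \eqref{eq:main} dominates both.
\end{proof}

The estimator can be run in polynomial time. By \eqref{eq:margin}, it suffices to know $H_x$ to within $1/N$ on a grid of mesh $1/(NL)\le\varepsilon$, which at most doubles the error bound. Since $0\le g\le k$, Hoeffding's inequality shows that $O(N^2L^2\Lambda)$ simulated strings per grid point achieve this, except with probability $e^{-u}$.

For $c\ge1$, the bound \eqref{eq:main} is never worse than a constant times \eqref{eq:old}, even for the most biased genome. For $c<1$ and a biased genome, \eqref{eq:old} can be the smaller. If $G$ is known, both bounds can be had at once. Let $h_{\mathrm A},h'_{\mathrm A}$ count the $\mathrm A$'s in the reads of $x$ and $y$, and project $\widehat p$ onto the interval of those $q$ with
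$$
\Big|\frac{h'_{\mathrm A}-(1-4q/3)h_{\mathrm A}}{NL}-\frac q3\Big|\le\sqrt{\frac{2u}N}+\sqrt{\frac u{2G}}.
$$
Three applications of Hoeffding's inequality show that this interval contains $p$ except with probability $6e^{-u}$. The projection then does not increase the error, and leaves it at most the length of the interval.

\subsection{Reads with insertions and deletions}
Now suppose that sequencing also produces indels, before its substitutions act. At each of the $L$ positions, independently, a uniform letter is inserted with probability $\nu_1$, and the letter at that position is deleted with probability $\nu_2$. Only a bound $\nu\ge\nu_1+\nu_2$ is known. Put
$$
\omega=\nu+\Lambda/L,\quad\Lambda_\nu=\omega L\log(1/\omega),\quad J=\lceil15\omega L\rceil.
$$

A \emph{script} starts at some position of a string and outputs $k$ letters. At each step it copies the next letter, skips it, or outputs a specified letter. Its \emph{cost} is the number of steps that are not copies. We modify the estimator by taking $\ell=K\Lambda_\nu$ and letting $\W$ list the outputs of all scripts of cost at most $2J$ on the reference reads. The sum in \eqref{eq:g} can be computed by dynamic programming over read position, output position and cost. A prefix $U_i$ or $V_i$ that is too short is padded with uniform letters.

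\begin{theorem}\label{thm:indel}
There are constants $K,C$, depending only on $p_0$, such that if $\omega\le1/C$ and $N\kappa\ge Cu$, then for every $x$ the modified estimator satisfies \eqref{eq:main}, with $\Lambda_\nu$ in place of $\Lambda$, with probability at least $1-\delta$.
\end{theorem}
\begin{proof}
Redefine the template of a read as the length-$k$ prefix obtained by applying its starting position, indels and padding to $x$, with no substitutions. A uniform letter stays uniform under substitution. We may therefore generate the inserted and padded letters as if they had undergone the same substitutions as the other letters. The distributional facts in the first paragraph of the proof of Theorem~\ref{thm:main} then remain true. So does the bound $L/G$ in Step~3, since a letter of $y$ affects at most one letter of a read.

There are $e^{O(J\log(L/J))}=e^{O(\Lambda_\nu)}$ scripts of cost at most $2J$ with a given start, and $\Lambda\le\Lambda_\nu$. Hence \eqref{eq:sizes} holds for large $K$ and $C$, as do $2J\le\ell$ and $k+J\le L/2$. It remains to prove Lemma~\ref{lem:ref} in this model.

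Call a read, and its template, \emph{regular} if the read has at most $J$ indels. By \eqref{eq:up}, a read is irregular with probability at most $e^{-10\Lambda}$, whatever its start. So all reference reads are regular except with probability $e^{-u}$. Condition on their positions and indels. There are at most $Ge^{O(\Lambda_\nu)}\le e^{\ell/4}$ pairs consisting of a start and a regular template.

Each $w\in\W$ copies at least $k-2J$ distinct letters of a read. These mismatch any fixed string independently, each with probability at least $s$. So $w$ has expected distance at least $ks-\ell$ from every template.

Call $j$ covered if positions $j,\dots,j+k+J-1$ lie within the span of a reference read. Any regular template starting at such a $j$ is the output of a script of cost at most $2J$ on that read before substitutions: the script undoes the indels of the reference read and applies those of the template. The corresponding $w\in\W$ has expected distance at most $ks$ from the template.

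Apply \eqref{eq:up}, \eqref{eq:down} and a union bound. Except with probability $2e^{-\ell/2}\le e^{-u}$, every regular template is at distance at least $ks-2\sigma$ from $\W$, and at most $ks+2\sigma$ if its start is covered. This gives \eqref{eq:R1}. Each reference read still covers at least $L/2$ positions, so a fraction $\kappa/144$ is covered except with probability $e^{-u}$, as before. Since $(1-e^{-10\Lambda})/144\ge1/150$, we obtain \eqref{eq:R2}.
\end{proof}

\section{Lower Bounds}\label{sec:lower}
We return to the model without indels, and allow the estimator to know $G$ and $s$.

\begin{theorem}\label{thm:lower}
Let $0<p<p+3\epsilon\le p_0$. Suppose that, for every $x$ and at both rates $p$ and $p+3\epsilon$, an estimator has error at most $\epsilon$ with probability at least $3/4$. Then:
\begin{enumerate}
\item[(a)] $\epsilon\ge\frac19\sqrt{p/(\kappa^2G)}$.
\item[(b)] $N^2L\ge G/4$ and $4^Lc\ge1/32$.
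\item[(c)] If $s>0$, $L\ge\log G$ and $L^2\le N\le G^{7/4}/L^4$, then
$$
\epsilon\ge\frac{c_0}{\sqrt N}\Big(\frac1{\sqrt L}+\frac{\log G}L\Big),
$$
where $c_0>0$ depends only on $s$ and $p_0$.
\end{enumerate}
\end{theorem}

We use the two-point method and standard properties of divergences \cite[Ch.~2]{Tsybakov}. In (c), we hide the mutations in a genome whose substrings imitate a mixture of noise levels. Shen \cite{Shen} uses the same device, a variance mixture approximated by a finite point cloud, for estimating a noise level from a single sample.

\begin{proof}
Whatever priors on $x$ are used at the two rates, the two laws of the data must be at total variation distance at least $1/2$. By Pinsker's inequality, their $\KL$ divergence is at least $1/2$. We also use the following fact. If each of $Y_1,\dots,Y_G$ is correlated with at most $B$ of them, itself included, then
\begin{equation}\label{eq:var}
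\Var\Big(\frac1G\sum_jY_j\Big)\le\frac B{G^2}\sum_j\Var Y_j.
\end{equation}

(a) Take $x$ uniform. Reveal all read positions, and the letters of each string at the positions covered by its own reads. Only positions covered in both strings carry information about the rate, and their expected number is at most $\kappa^2G$. Each contributes at most $(3\epsilon)^2/(p(1-p))\le36\epsilon^2/p$ to the divergence. Hence $36\kappa^2G\epsilon^2/p\ge1/2$.

(b) Keep $x$ uniform. If no read of $x$ overlaps a read of $y$, the law of the data does not depend on the rate. An overlap has probability at most $2N^2L/G$, which gives the first claim.

Both $x$ and $y$ are uniform. By \eqref{eq:var}, the empirical $L$-mer distribution of either has expected $\chi^2$ divergence at most $2L4^L/G$ from the uniform distribution. By convexity and data processing, the law of all $2N$ reads has $\KL$ divergence at most $4c\,4^L$ from the uniform law, at either rate. Hence $2\sqrt{2c\,4^L}\ge1/2$.

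(c) Constants may now depend on $s$ and $p_0$. Define $\Delta$ by $r(a+\Delta)=p+3\epsilon$, so that $\Delta=O(\epsilon)$. Write
$$
\Delta=\frac\alpha{\sqrt N}\Big(\frac1{\sqrt L}+\frac{\log G}L\Big).
$$
We must bound $\alpha$ from below. We may assume $\alpha\le1/2$, and then $L\Delta\le1$.

For $w\in\Sigma^L$, let $Q_w$ be the law of $w^b$. A read of $x$ has law $q_x$, the average of $Q_w$ over the $G$ $L$-mers of $x$. Let $R=3/s$ and $A=P_\Delta-\mathrm{Id}$. Pointwise, $|Q_{w'}/Q_w-1|\le R^{d(w,w')}-1$. Moreover, $\E R^{2d(w,w^\Delta)}\le(1+R^2\Delta)^L=1+O(L\Delta)$. Since $P_\Delta Q_w=\E Q_{w^\Delta}$, we obtain the pointwise bounds
\begin{equation}\label{eq:point}
|AQ_w|\le O(L\Delta)Q_w,\quad\Var Q_{w^\Delta}\le O(L\Delta)Q_w^2.
\end{equation}

\emph{The two hypotheses.}
Fix a genome $z$. Under the first hypothesis, $x=z^\Delta$ and the rate is $p$. Under the second, $x=z$ and the rate is $p+3\epsilon$. The string $y$ has the same law under both, so we reveal it. By convexity, the divergence is at most $N\,\E\KL(q_x\|q_z)$, with $x=z^\Delta$. Bounding $\KL$ by $\chi^2$ gives
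\begin{equation}\label{eq:chi}
\frac1{2N}\le\sum_v\frac{(Aq_z(v))^2+\Var q_x(v)}{q_z(v)}.
\end{equation}

\emph{The choice of $z$.}
Put $h=\log G/(16RL)$. Divide the circle into arcs with lengths in $[L,2L)$, so that each $L$-mer meets at most two arcs. For each arc, independently, draw $\theta$ from the density $\varpi(\theta)=\frac2h\sin^2(\pi\theta/h)$ on $[0,h]$, and fill the arc with $(\mathrm{A\cdots A})^\theta$. Let $\bar q=\E q_z$.

Let $n_j$ count the letters other than $\mathrm A$ in the $j$-th $L$-mer of $z$, and put $S=\frac1G\sum_jR^{n_j}$. Then $\E S\le(1+Rh)^L\le G^{1/16}$. Write $Q_*=Q_{\mathrm{A\cdots A}}$ and $\|\phi\|^2=\sum_v\phi(v)^2/Q_*(v)$. The $j$-th $L$-mer $w$ satisfies $R^{-n_j}\le Q_w/Q_*\le R^{n_j}$. Hence $\|Q_w\|^2\le R^{n_j}$ and, by Jensen's inequality, $q_z\ge Q_*/S$. Put
$$
Y=(L\Delta)^2\|q_z-\bar q\|^2+\|A(q_z-\bar q)\|^2.
$$
Each $L$-mer of $z$ is independent of all but $O(L)$ others. So \eqref{eq:var} and \eqref{eq:point} give $\E Y=O(L^3\Delta^2G^{-15/16})$. By Markov's inequality, we can fix $z$ with $S\le3G^{1/16}$ and $Y\le3\E Y$.

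\emph{Bounding \eqref{eq:chi}.}
By \eqref{eq:var} and \eqref{eq:point}, the variance terms sum to $O(S^2L^2\Delta/G)$. For the other terms, use
$$
(Aq_z)^2\le2(A\bar q)^2+2(A(q_z-\bar q))^2.
$$
Where $q_z\ge\bar q/2$, we have $(A\bar q)^2/q_z\le2(A\bar q)^2/\bar q$. Elsewhere $\bar q\le2|q_z-\bar q|$, so \eqref{eq:point} gives $|A\bar q|\le O(L\Delta)|q_z-\bar q|$. These terms therefore sum to at most $4\chi^2(P_\Delta\bar q\|\bar q)+O(SY)$, and
\begin{equation}\label{eq:chi2}
\frac1{2N}\le4\chi^2(P_\Delta\bar q\,\|\,\bar q)+O(L^2\Delta G^{-7/8}).
\end{equation}

We bound this $\chi^2$ divergence in two ways. By joint convexity, it is at most
$$
\max_w\chi^2(P_\Delta Q_w\|Q_w)\le(1+4R\Delta^2)^L-1=O(L\Delta^2).
$$
Also, $P_\Delta\bar q=O(\bar q)$ by \eqref{eq:point}, so it is at most a constant times the squared Hellinger distance between $P_\Delta\bar q$ and $\bar q$. For each $L$-mer, applying $P_\Delta$ amounts to adding $\Delta$ to at most two of the variables $\theta$. By convexity and data processing, that squared distance is at most
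$$
2\int\Big(\sqrt{\varpi(\theta-\Delta)}-\sqrt{\varpi(\theta)}\Big)^2d\theta\le\frac{2\pi^2\Delta^2}{h^2},
$$
since $\int((\sqrt\varpi)')^2=\pi^2/h^2$. Multiplying \eqref{eq:chi2} by $N$, we conclude that
\begin{align*}
\tfrac12&\le O\big(N\Delta^2\min\{L,h^{-2}\}\big)+O\big(\alpha\sqrt NL^2G^{-7/8}\big)\\
&=O(\alpha^2+\alpha).
\end{align*}
Thus $\alpha$ is bounded below by a positive constant.
\end{proof}

Table~\ref{tab} compares Theorems~\ref{thm:main} and~\ref{thm:lower} for fixed $p,s\in(0,p_0)$, $\delta=1/4$ and $N\le G^{O(1)}$. Under the hypotheses of Theorem~\ref{thm:main}, $\Lambda$ is then of order $\log G$.

\begin{table}[h]
\centering
\caption{Order of the worst-case error over all genomes}
\label{tab}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|cc}
\hline
Regime & Upper bound & Lower bound\\
\hline
$c\ge\log G$ & $1/\sqrt G$ & $1/\sqrt G$\\
$1\le c\le\log G$, $L\asymp\log G$ & $1/\sqrt N$ & $1/\sqrt N$\\
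$1\le c\le\log G$ & $\sqrt{\log G/(cG)}$ & $1/\sqrt G$\\
$c\le1$ & $\sqrt{\log G/(c^2G)}$ & $1/\sqrt{c^2G}$\\
\hline
\end{tabular}
\end{table}

In the first row, the reads give the same order of accuracy as the two complete, aligned genomes would. The second row shows that the factor $\Lambda$ in \eqref{eq:main} cannot be removed in general. For a fixed target accuracy and large $G$, Theorem~\ref{thm:main} needs $O(\sqrt{G/L})$ reads, and part (b) shows that this order is necessary. Part (b) also shows that reads of length $\Omega(\log G)$ are necessary when $c\le G^{-\Omega(1)}$.

\section{Conclusion and Future Work}\label{sec:conc}
The substitution rate can be estimated from noisy reads with no assumption on composition or repeats, and without knowing $s$ or $G$. The estimator matches the reads of $y$ against artificially mutated reads of $x$, using a score that noise decreases for every genome.

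Several questions remain. A gap of up to $\sqrt{\log G}$ separates the bounds in the last two rows of Table~\ref{tab}, and we do not claim that \eqref{eq:main} is sharp when $p$ or $s$ tends to zero. Theorem~\ref{thm:main} does not cover reads shorter than $C\Lambda$, where \eqref{eq:old} still applies to biased genomes. Our constants are large and have not been optimized, and we have not tested the estimator on data. Finally, Theorem~\ref{thm:indel} allows indels in sequencing, but indels in the mutation process are not treated.

\end{document}
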